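# The diffusion limit of population fictitious play can select the wrong equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramsza and Seymour approximate fictitious play in a randomly matched population by a continuity equation and by a more accurate diffusion equation. They find that the two have the same limit in 2×2 anti-coordination games. We show that the diffusion equation can have the wrong limit, however small the step $\delta$. In an explicit 4×4 game, it and the exact updating process converge to different pure Nash equilibria, for every $\delta>0$ and every initial density with full support and all exponential moments. For some such densities the continuity equation is right. The game belongs to a family in which we compute the selected equilibrium. Among non-deterministic Lévy models of the updating noise with all exponential moments, only the Poisson process is right throughout this family. A second game, with 36 strategies, shows that the failure does not depend on rare events. For every $\delta>0$ and every full-support initial density with finite mean, one action has limiting share $1/2$ under the diffusion equation and a larger share under the exact process. The latter tends to about $0.71$ as $\delta\to0$. All these games are non-generic, having continua of equilibria.

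## 1. Introduction

In fictitious play [3, 18], each player chooses a best reply to the frequencies of the actions she has observed. When two players meet repeatedly, their actions may cycle even though these frequencies converge [9]. In a large population with private histories the players switch at different times, and aggregate play can behave much better [4, 12].

Ramsza and Seymour [17] describe such a population by a density of weight vectors, which are updated in steps of size $\delta$. Expanding in $\delta$ gives a continuity equation at first order and a diffusion equation at second order. They show that both converge to the mixed equilibrium of a 2×2 anti-coordination game, and ask whether their asymptotic results extend to other games. Perepelitsa [16] derives similar equations and analyses the first-order one. For smooth fictitious play, heterogeneous beliefs are studied in [10, 13]. As far as we know, it has not been determined whether the diffusion equation must have the same limit as the process it approximates.

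We show that it need not. An approximation will usually displace the boundary between two basins of attraction, so disagreement from a specially chosen initial density would say little. In our examples the game is fixed, and the limits differ for every $\delta>0$ and every full-support initial density satisfying a moment condition.

There are two mechanisms. In the first, two strategies die out, and the ratio in which they do so decides what everybody else plays. This ratio is set by large deviations, which the diffusion gets wrong. It requires light-tailed initial densities. The second mechanism requires only a finite mean. It operates within $O(\sqrt t)$ of the mean weights, the region in which [17] regards the diffusion as valid. There, a skewness error of order $t^{-1/2}$ accumulates until it is as large as the noise.

Some ingredients are familiar. Diffusion approximations give wrong exponents for rare events in birth-death processes [6], and normal approximations misallocate samples in ordinal optimization [11]. Equalizing two error exponents goes back to Chernoff [5]. Logarithmic numbers of trials governed by relative entropy occur in bandit problems [14], and Fudenberg and He [8] use them to select equilibria when patient players experiment. The importance of small forces on a continuum of equilibria is stressed in [2]. Here the players are myopic and make no mistakes, and their feedback turns a vanishing approximation error into a permanent error in aggregate play.

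Section 2 sets out the model, Section 3 presents the results, and Section 4 concludes. The longer proofs are in the Appendices.

## 2. The model

### 2.1. General setting

Consider a symmetric 2-player game with $n$ pure strategies and a payoff matrix $A$ with distinct rows. A player holds weights $x\in\Omega=\mathbb R^n_+$ and chooses a strategy $j$ maximizing $[Ax]_j$. Let $\Omega_j$ be the set on which $j$ is a best reply. If the weights have density $p(x,t)$, the share using $j$ and its cumulative use are

$$\mu_j(t)=\int_{\Omega_j}p(x,t)\,dx,\qquad c_j(t)=\int_0^t\mu_j(r)\,dr .$$

Let $Y$ be a random vector with the initial density $p_0$. Each result uses one of two conditions.

**Condition 2.1.** The density $p_0$ has support $\Omega$, and $\mathbf E|Y|<\infty$.

**Condition 2.2.** The density $p_0$ has support $\Omega$, and $\mathbf Ee^{\theta|Y|}<\infty$ for all $\theta$.

### 2.2. Updating process

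A player is matched at rate $1/\delta$, and adds $\delta$ to the weight of the strategy she observes. Letting the time step in [17, Section 2.2] tend to zero, without expanding in $\delta$, gives the *exact process*

$$\frac{\partial p}{\partial t}=\frac1\delta\sum_j\mu_j\,\big(p(x-\delta e_j,t)-p(x,t)\big),\tag{1}$$

where $p=0$ outside $\Omega$. The approximations of [17] are the *continuity limit*

$$\frac{\partial p}{\partial t}=-\sum_j\mu_j\frac{\partial p}{\partial x_j}\tag{2}$$

and the *diffusion limit*

$$\frac{\partial p}{\partial t}=\sum_j\mu_j\Big(-\frac{\partial p}{\partial x_j}+\frac\delta2\frac{\partial^2p}{\partial x_j^2}\Big),\tag{3}$$

both with no flux across $\partial\Omega$.

### 2.3. Solutions

In each equation, weight $j$ follows a one-dimensional process run on the clock $c_j(t)$. Let $L_1,\dots,L_n$ be independent copies of a Lévy process $L$, independent of $Y$, and put

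$$X_j=Y_j+L_j(c_j)+\ell_j(c_j),\qquad \ell_j(s)=\max\Big\{0,\,-\inf_{r\le s}\big(Y_j+L_j(r)\big)\Big\}.\tag{4}$$

The term $\ell_j$ is reflection at zero. Then $p(\cdot,t)$ is the density of $X$, with

$$L(s)=\delta N(s/\delta),\qquad L(s)=s,\qquad L(s)=s+\sqrt\delta\,B(s)$$

for (1), (2) and (3) respectively. Here $N$ is a unit-rate Poisson process and $B$ is a Brownian motion. For (3), this is the product formula of [17, Appendix A]. The dynamic thus reduces to

$$\dot c_j=\mu_j=\mathbf P(X\in\Omega_j),\qquad c(0)=0.\tag{5}$$

More generally, a *Lévy model* is given by (4) and (5) for any non-deterministic Lévy process $L$ such that $\mathbf EL(1)=1$ and

$$\Lambda(\theta)=\log\mathbf Ee^{\theta L(1)}<\infty\quad\text{for all }\theta\in\mathbb R .$$

Ties have probability zero in (1)–(3). In other Lévy models they may be broken arbitrarily: $\mu(t)$ is any probability vector with $\mu_j$ between the probability that $j$ is the unique best reply and the probability that it is a best reply. This is a bounded differential inclusion with convex values and closed graph, so solutions exist [1]. Our statements hold for every solution.

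## 3. Discussion

### 3.1. An anti-coordination game with two passive strategies

For $0<a<m<b<1$, consider

$$A(a,m,b)=\begin{bmatrix}-m-b&2-m-b&0&1\\ a&a-1&0&1\\ 0&0&0&1\\ -m&1-m&0&1\end{bmatrix}.\tag{6}$$

Strategies 1 and 2 form an anti-coordination game. Strategies 3 and 4 are passive, in that they do not affect the opponent's incentives. Every mixture of 3 and 4 is therefore a symmetric Nash equilibrium. The equilibrium $e_3$ pays 0 and $e_4$ pays 1.

Write $h_u(x)=(1-u)x_2-ux_1$. Up to the common term $x_4$, the four payoffs are $h_m+h_b$, $-h_a$, $0$ and $h_m$. This gives the following best replies.

| $x_2/(x_1+x_2)$ | $[0,a)$ | $(a,m)$ | $(m,b)$ | $(b,1]$ |
|---|---|---|---|---|
| best reply | 2 | 3 | 4 | 1 |

For a Lévy model and $z,u\in(0,1)$, define

$$g_{z,u}(\theta)=z\Lambda\big((1-u)\theta\big)+(1-z)\Lambda(-u\theta),\qquad I(z,u)=-\min_\theta g_{z,u}(\theta).\tag{7}$$

The function $I$ measures how unlikely it is that a player's own ratio reaches $u$ when $c_2/(c_1+c_2)=z$.

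**Proposition 3.1.** *In any Lévy model, there is a unique $z_L\in(a,b)$ with $I(z_L,a)=I(z_L,b)$. Under Condition 2.2, every solution for the game (6) satisfies*

$$\frac{c_2(t)}{c_1(t)+c_2(t)}\to z_L,\qquad c_1(t)+c_2(t)\sim\frac{\log t}{I(z_L,a)}.$$

*Moreover, $\mu(t)\to e_3$ if $z_L<m$, and $\mu(t)\to e_4$ if $z_L>m$.*

The proof is in Appendix A. Write $z_P$ and $z_D$ for $z_L$ in the exact process and the diffusion limit, and let $\operatorname{logit}u=\log(u/(1-u))$.

**Proposition 3.2.** *For every $\delta>0$,*

$$z_D=\frac{a+b}2,\qquad \operatorname{logit}z_P=\frac1{b-a}\int_a^b\operatorname{logit}u\,du.\tag{8}$$

*These differ whenever $a+b\ne1$. If $m$ lies strictly between them, then one of (1) and (3) converges to $e_3$ and the other to $e_4$, for every $\delta>0$ and every $p_0$ satisfying Condition 2.2.*

*Proof.* For the diffusion, $\Lambda(\theta)=\theta+\delta\theta^2/2$, so

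$$I(z,u)=\frac{(z-u)^2}{2\delta\,[\,z(1-z)+(z-u)^2\,]}.$$

For fixed $z$ this increases strictly with $|z-u|$, which gives $z_D$.

For the exact process, $\Lambda(\theta)=(e^{\delta\theta}-1)/\delta$. The minimum in (7) is at $\delta\theta=\operatorname{logit}u-\operatorname{logit}z$, and

$$I(z,u)=\frac{1-e^{-D(u\|z)}}\delta,\qquad D(u\|z)=u\log\frac uz+(1-u)\log\frac{1-u}{1-z}.\tag{9}$$

Since $\partial D/\partial u=\operatorname{logit}u-\operatorname{logit}z$, the equation $D(a\|z)=D(b\|z)$ gives $z_P$. For $0<y\le(b-a)/2$,

$$\operatorname{logit}(z_D+y)+\operatorname{logit}(z_D-y)=\log\frac{z_D^2-y^2}{(1-z_D)^2-y^2}.$$

This exceeds $2\operatorname{logit}z_D$ if $z_D>1/2$, and is smaller if $z_D<1/2$. Integrating in $y$ shows that $z_P-z_D$ has the sign of $a+b-1$. The last assertion follows from Proposition 3.1. □

The continuity limit has no selection rule of its own. Its outcome depends on the tails of $p_0$.

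**Proposition 3.3.** *Let $Y=(\lambda|Z_1|,|Z_2|,|Z_3|,|Z_4|)$, with $\lambda>0$ and independent standard normal $Z_j$. Let $z_C\in(a,b)$ solve*

$$\frac{b-z}{1-b}=\frac{z-a}{\lambda a}.$$

*In the game (6), the continuity limit converges to $e_3$ if $z_C<m$, and to $e_4$ if $z_C>m$.*

This is also proved in Appendix A. As $\lambda$ varies, $z_C$ takes every value in $(a,b)$.

**Example 3.4.** Take $(a,m,b)=(1/2,\,3/4,\,49/50)$. The best replies are those of

$$A=\begin{bmatrix}-52&2&0&1\\ 1&-1&0&1\\ 0&0&0&1\\ -3&1&0&1\end{bmatrix}.$$

Here $z_D=0.74<m$, while $\operatorname{logit}z_P=1.239\ldots>\log3=\operatorname{logit}m$. For every $\delta>0$ and every $p_0$ satisfying Condition 2.2, the population therefore converges to $e_4$, which pays 1. The diffusion limit converges to $e_3$, which pays 0.

For the density of Proposition 3.3 with $\lambda=1$, we have $z_C=25/26>m$. In this case the first-order approximation is right and the second-order one is wrong.

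### 3.2. Other approximations

One might try to repair (3) by keeping more terms. Finite truncations beyond second order do not preserve positivity [15], but there are Lévy models of higher accuracy. For instance,

$$L(s)=\tfrac34s+\sqrt{\delta/2}\,B(s)+2\delta N\big(s/(8\delta)\big)$$

has the same first three cumulants as the exact process. The next result shows that no such repair works.

**Proposition 3.5.** *Suppose that a Lévy model is not the exact process for any step size. Then there is a game of the form (6) in which it and the exact process converge to different pure Nash equilibria, for every $\delta>0$ and every $p_0$ satisfying Condition 2.2.*

The proof, in Appendix A.4, recovers the Poisson law from the selection rule (8).

### 3.3. Failure without rare events

Selection in (6) is slow, since it rests on $O(\log t)$ observations of players with atypical histories. We now give a game in which the error arises among typical players.

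A strategy is a quadruple $(i,k,\sigma,\omega)\in\{1,2,3\}^2\times\{-1,1\}^2$, so $n=36$. Its payoff against $(i',k',\sigma',\omega')$ is

$$-\mathbf 1_{\{i=i'\}}+\sigma\big(3\cdot\mathbf 1_{\{k=i'\}}-1\big)+\omega\sigma'.\tag{10}$$

Given weights $x$, let $U_i$ be the total weight of the strategies with first component $i$. Put

$$W_k=3U_k-(U_1+U_2+U_3),\qquad V=\sum_j\sigma_jx_j,$$

where $\sigma_j$ is the third component of strategy $j$. The payoff against $x$ is $-U_i+\sigma W_k+\omega V$.

A best reply thus has three parts. The player chooses the least observed location $i$. She reports through $\sigma$ whether the count furthest from the average lies above or below it. Finally, she copies through $\omega$ the report she has seen more often. Since $\sum_kW_k=0$, apart from ties we have

$$\sigma=3-2\,\#\{k:W_k>0\}.\tag{11}$$

Let $\nu(t)$ be the share choosing $\omega=1$. Write $\{\cdot\}$ for the fractional part and $\Phi$ for the standard normal distribution function, and put

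$$\rho_\delta=\mathbf P\big(\{W_1(Y)/\delta\}+\{W_2(Y)/\delta\}>1\big).$$

**Proposition 3.6.** *In the game (10), let $\delta>0$ and let $p_0$ satisfy Condition 2.1. Then $\mu(t)$ converges to a symmetric Nash equilibrium under both (1) and (3), but*

$$\lim_{t\to\infty}\nu(t)=\begin{cases}1/2&\text{in the diffusion limit},\\[2pt] \Phi(2\rho_\delta/\sqrt\pi)>1/2&\text{in the exact process}.\end{cases}$$

*As $\delta\to0$, the second value tends to $\Phi(1/\sqrt\pi)\approx0.714$.*

The proof is in Appendix B. The reason that $\delta$ drops out is as follows. Poisson counts are skewed to the right, so the mean report is of order $\sqrt{\delta/t}$. Its integral is of order $\sqrt{\delta t}$, which is also the standard deviation of $V$.

**Remark 3.7.** Disagreement for all initial densities is impossible in a game with a strict symmetric equilibrium $e_k$. Take $Y_k=|M+Z_k|$ and $Y_j=|Z_j|$ otherwise, with $M\ge1$. As long as $t-c_k(t)\le1$, we have $\mathbf E|X-(M+t)e_k|^4=O((1+t)^2)$ uniformly in $M$. Markov's inequality then gives $1-\mu_k=O((M+t)^{-2})$. For large $M$ the integral of this bound is less than 1, so each of (1)–(3) converges to $e_k$.

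## 4. Conclusions

The agreement between the two approximations found in [17] does not extend to all 4×4 games, and the diffusion limit can be the one at fault. In Example 3.4, neither reducing $\delta$ nor changing the initial density within Condition 2.2 removes the error. Among Lévy models, only the exact process predicts the outcome throughout the family (6). Proposition 3.6 shows that the diffusion can also fail when every decision is made within the central limit region.

Our games have continua of equilibria, and Remark 3.7 explains this only in part. We leave open whether, for generic games, the diffusion limit and the exact process have the same locally stable outcomes.

## Appendix A. Asymptotic solutions for the 4×4 games

We use standard facts about Lévy processes, for which see [19].

### A.1. The function $I$

By the Lévy–Khintchine formula,

$$\Lambda''(\theta)=\int e^{\theta y}\,\Pi(dy)\tag{12}$$

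for a finite non-zero measure $\Pi$. Hence $\Lambda$ is strictly convex and grows at least quadratically in at least one direction. Also $\Lambda(\theta)\ge\theta$. It follows that $g_{z,u}$ is strictly convex and tends to infinity in both directions.

Since $g_{z,u}(0)=0$ and $g'_{z,u}(0)=z-u$, the minimizer has the sign of $u-z$, and $I(z,u)>0$ unless $z=u$. As a finite supremum of affine functions of $z$, the function $I(\cdot,u)$ is continuous on $(0,1)$.

Let $z<z'<u$, and let $\theta>0$ minimize $g_{z',u}$. The minimum is negative and $\Lambda((1-u)\theta)>0$, so $\Lambda(-u\theta)<0$. Therefore $g_{z,u}(\theta)<g_{z',u}(\theta)$. Thus $I(\cdot,u)$ is strictly decreasing on $(0,u]$. By the symmetry $I(z,u)=I(1-z,1-u)$, it is strictly increasing on $[u,1)$.

Consequently $I(z,a)-I(z,b)$ increases strictly on $[a,b]$, from a negative to a positive value. This proves that $z_L$ exists and is unique.

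### A.2. Shares of the rare strategies

**Lemma A.1.** *Assume Condition 2.2. Let $c$ run through a sequence with $s=c_1+c_2\to\infty$ and $c_2/s\to z\in[0,1]$.*

*(i) $(X_1,X_2)/s\to(1-z,z)$ in probability.*

*(ii) If $0<z\le u<1$, then $s^{-1}\log\mathbf P(h_u(X)>0)\to-I(z,u)$. If $0<u\le z<1$, the same holds for the event $h_u(X)<0$. Both statements remain true with weak inequalities.*

*Proof.* Almost surely $L_j(r)/r\to1$. Hence $\sup_{r\le s}|L_j(r)-r|=o(s)$ and $0\le\ell_j\le-\inf_{r\ge0}L_j(r)<\infty$. This gives (i).

For (ii), by symmetry we may assume $z\le u$. Write $g=g_{z,u}$ and let $\theta_*\ge0$ be its minimizer.

*Upper bound.* From (4),

$$X_1\ge L_1(c_1),\qquad X_2\le Y_2+\sup_{r\le c_2}\big(L_2(c_2)-L_2(r)\big).$$

By time reversal, the supremum has the law of $\sup_{r\le c_2}L(r)$. For $\lambda\ge0$, the process $e^{\lambda L/2}$ is a submartingale, so Doob's inequality gives $\mathbf E\sup_{r\le c_2}e^{\lambda L(r)}\le4e^{c_2\Lambda(\lambda)}$. Therefore

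$$\mathbf P(h_u(X)\ge0)\le\mathbf Ee^{\theta_*h_u(X)}\le4\,\mathbf Ee^{\theta_*Y_2}\,\exp\big(c_2\Lambda((1-u)\theta_*)+c_1\Lambda(-u\theta_*)\big).$$

The right side is $\exp(-sI(z,u)+o(s))$.

*Lower bound.* The equation $g'(\theta_*)=0$ reads

$$(1-z)\,u\,\Lambda'(-u\theta_*)=z(1-u)\,\Lambda'((1-u)\theta_*),$$

and the right side is positive. Choose $\theta>\theta_*$ close enough that $\Lambda'(-u\theta)>0$.

Let $\mathbf Q$ be obtained by exponentially tilting $L_1$ and $L_2$ with parameters $-u\theta$ and $(1-u)\theta$. Put $H=(1-u)L_2(c_2)-uL_1(c_1)$. On the events determined by $Y$ and the paths up to times $c_1,c_2$,

$$\frac{d\mathbf P}{d\mathbf Q}=\exp\big(-\theta H+sg(\theta)+o(s)\big),$$

where the error term is deterministic.

Under $\mathbf Q$, both processes are Lévy processes with positive means, so their reflection terms remain bounded almost surely. As in (i), both $H/s$ and $h_u(X)/s$ tend to $g'(\theta)>0$ in $\mathbf Q$-probability. Hence

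$$\liminf s^{-1}\log\mathbf P(h_u(X)>0)\ge g(\theta)-\theta g'(\theta).$$

Letting $\theta\downarrow\theta_*$ completes the proof. □

### A.3. Proofs of Propositions 3.1 and 3.3

Put $s=c_1+c_2$ and $z=c_2/s$. Under any tie-breaking,

$$\mathbf P(h_b(X)>0)\le\mu_1\le\mathbf P(h_b(X)\ge0),\qquad \mathbf P(h_a(X)<0)\le\mu_2\le\mathbf P(h_a(X)\le0).$$

*Step 1: $s(t)\to\infty$.* Suppose that $s\le K$ for all time. Choose $M$ so that, with positive probability, $|L_1|,|L_2|\le M$ on $[0,K]$. On this event $X_2\ge Y_2-M$ and $X_1\le Y_1+2M$. Since $Y$ has full support, $\mu_1$ is bounded away from zero. This contradicts $s\le K$.

*Step 2: $z(t)\to z_L$.* Take times tending to infinity along which $z\to\bar z>z_L$. If $\bar z>b$, then $\mu_1\to1$ by Lemma A.1(i). If $\bar z\le b$, then by Lemma A.1(ii),

$$s^{-1}\log(\mu_2/\mu_1)\to I(\bar z,b)-I(\bar z,a)<0.$$

In either case $\mu_2/(\mu_1+\mu_2)\to0$.

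Fix $\varepsilon>0$. By compactness, at almost all sufficiently late times with $z\ge z_L+\varepsilon$,

$$\dot z=\frac{\dot s}s\Big(\frac{\mu_2}{\mu_1+\mu_2}-z\Big)\le-\frac{z_L}2\,\frac{d}{dt}\log s .$$

Since $\log s\to\infty$, eventually $z\le z_L+\varepsilon$. The symmetric argument gives $z\ge z_L-\varepsilon$ eventually.

*Step 3: the limit of play.* By Lemma A.1(i), $X_2/(X_1+X_2)\to z_L$ in probability. The table of best replies gives the limit of $\mu$.

By Lemma A.1(ii), $\dot s=\exp(-(I(z_L,a)+o(1))s)$. Integrating gives $s\sim(\log t)/I(z_L,a)$. This proves Proposition 3.1. □

For Proposition 3.3 we have $X=Y+c$, so Step 1 and Lemma A.1(i) still hold. Now $\mu_1=\mathbf P(h_b(Y)>s(b-z))$. We bound this above by dropping $Y_1$, and below by restricting to $Y_1\le1$. Treating $\mu_2$ in the same way, we find that whenever $z\to\bar z\in[a,b]$,

$$\frac{\log\mu_1}{s^2}\to-\frac{(b-\bar z)^2}{2(1-b)^2},\qquad \frac{\log\mu_2}{s^2}\to-\frac{(\bar z-a)^2}{2\lambda^2a^2}.$$

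These limits replace Lemma A.1(ii) in Step 2 and give $z\to z_C$. The limit of $\mu$ follows as in Step 3. □

### A.4. Proof of Proposition 3.5

If $z_L\ne z_P$ for some $a<b$, we choose $m$ between them and apply Proposition 3.1. Suppose instead that $z_L=z_P$ for all $a<b$. We show that $L$ is a scaled Poisson process.

Replacing $\Lambda(\theta)$ by $\Lambda(\lambda\theta)/\lambda$ divides $I$ by $\lambda$ and leaves $z_L$ unchanged. We may therefore assume $\Lambda''(0)=1$, and write

$$\Lambda(\theta)=e^\theta-1+\sum_{j\ge3}\varepsilon_j\frac{\theta^j}{j!}.$$

Let $g^0$ and $I^0$ be the functions (7) for $e^\theta-1$. Then $g_{z,u}=g^0_{z,u}+\Delta$, where

$$\Delta(\theta)=\sum_{j\ge3}\varepsilon_jM_j(u)\frac{\theta^j}{j!},\qquad M_j(u)=z(1-u)^j+(1-z)(-u)^j.$$

Fix $z$, and put $v=z(1-z)$ and $\beta=1-2z$. Direct calculation gives

$$M_3(z)=v\beta,\quad M_4(z)=v(1-3v),\quad M_5(z)=v\beta(1-2v),\quad M_4'(z)=-4v\beta.$$

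Parametrize $u$ near $z$ by $w$, where $D(u\|z)=vw^2/2$ and $w$ has the sign of $u-z$. Let $\theta_0=\operatorname{logit}u-\operatorname{logit}z$ be the minimizer of $g^0_{z,u}$. With $\psi(\theta)=\log(1-z+ze^\theta)$, we have $u=\psi'(\theta_0)$ and

$$D(u\|z)=\theta_0\psi'(\theta_0)-\psi(\theta_0)=\tfrac12v\theta_0^2+\tfrac13v\beta\theta_0^3+O(\theta_0^4).$$

Hence

$$\theta_0=w-\tfrac13\beta w^2+O(w^3),\qquad u=z+vw+O(w^2).\tag{13}$$

By (9), $I^0(z,u(w))$ is even in $w$, so the interval $[u(-w),u(w)]$ has $z_P=z$. By our supposition, $I(z,u(w))$ is then even in $w$ as well.

Suppose that $\varepsilon_j=0$ for $3\le j<k$. Then $g_{z,u}'(\theta_0)=\Delta'(\theta_0)=O(w^{k-1})$. Since $g_{z,u}''$ is bounded away from zero for $(\theta,u)$ near $(0,z)$,

$$I(z,u)=I^0(z,u)-\Delta(\theta_0)+O(w^{2k-2}).$$

So $\Delta(\theta_0)$ contains no odd power of $w$ below $w^{2k-2}$.

For $k=3$, the coefficient of $w^3$ is $\varepsilon_3v\beta/6$. Taking $z\neq1/2$ gives $\varepsilon_3=0$. We may then take $k=4$. By (13), the coefficient of $w^5$ is

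$$\frac{\varepsilon_4}{24}\Big(-\frac43\beta v(1-3v)-4v^2\beta\Big)+\frac{\varepsilon_5}{120}v\beta(1-2v)=v\beta\Big(-\frac{\varepsilon_4}{18}+\frac{\varepsilon_5}{120}(1-2v)\Big).$$

This vanishes for every $z$, so $\varepsilon_4=\varepsilon_5=0$.

The measure $\Pi$ in (12) now has mass, mean and second moment all equal to 1. It is therefore the unit mass at 1, and $\Lambda(\theta)=e^\theta-1$. □

## Appendix B. Asymptotic solutions for the game (10)

### B.1. Preliminary considerations

Dividing weights and time by $\delta$, we may take $\delta=1$, with $Y$ replaced by $Y/\delta$. Constants below may depend on this initial law. We evaluate $U$, $W_k$ and $V$ at $X$ unless another argument is shown. Put

$$C=U(c),\qquad d=C-\tfrac t3(1,1,1),\qquad \Gamma_i=\{y\in\mathbb R^3:y_i<y_l\text{ for all }l\ne i\}.$$

Then $\sum_id_i=0$ and $\dot d_i=\mathbf P(U\in\Gamma_i)-1/3$.

Let $Z$ be standard normal in $\mathbb R^3$. For a Borel set $\Gamma$ invariant under translation along $(1,1,1)$, put

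$$f_\Gamma(y)=\mathbf P\big(y+\sqrt{t/3}\,Z\in\Gamma\big).$$

Differentiating the normal density shows that the first and second derivatives of $f_\Gamma$ are uniformly $O(t^{-1/2})$ and $O(t^{-1})$. Also, changing a normal variance from $t/3$ to $t/3+r$, with $|r|\le t/6$, changes the law by $O(|r|/t)$ in total variation.

**Lemma B.1.** *In the diffusion limit there is a bounded function $\bar\xi(t)\in\mathbb R^3$ such that, for fixed $R$ and whenever $|d|\le R\sqrt t$,*

$$\mathbf P(U\in\Gamma)=f_\Gamma(d+\bar\xi)+O(|d|/t)+o(t^{-1/2}).$$

*Proof.* Let $T=t^{1/4}$. The maximal inequality for the supermartingale $e^{-L}$ gives $\mathbf P(\inf_{r\ge T}L(r)\le0)\le e^{-T/2}$. So, outside an event of probability $O(e^{-T/2})$, no coordinate is reflected after its clock reaches $T$. In that case $U=C+\xi+\zeta$, where

$$\xi_i=\sum_j\big[Y_j+B_j(c_j\wedge T)+\ell_j(c_j\wedge T)\big],\qquad \zeta_i=\sum_j\big[B_j(c_j)-B_j(c_j\wedge T)\big].$$

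The sums run over the strategies with first component $i$.

The $\zeta_i$ are independent centred normal variables, independent of $\xi$, with variances $t/3+O(|d|+T)$. Hence

$$\mathbf P(U\in\Gamma)=\mathbf Ef_\Gamma(d+\xi)+O\big((|d|+T)/t\big).$$

Put $\bar\xi=\mathbf E\xi$. This is bounded, because $\ell_j\le-\inf L_j$ and $-\inf L_j$ has finite mean. Further, $|\xi-\bar\xi|\le\Xi+\Xi'$, where $\Xi$ is integrable and does not depend on $t$, and $\Xi'$ comes from the Brownian terms and satisfies $\mathbf E\Xi'^2=O(T)$.

Expand $f_\Gamma$ about $d+\bar\xi$. The linear term has mean zero. The remainder is at most a constant times $\min(|\xi-\bar\xi|/\sqrt t,\ |\xi-\bar\xi|^2/t)$, so its mean is

$$O(T/t)+O\Big(t^{-1/2}\,\mathbf E\big[\Xi\min(1,\Xi/\sqrt t)\big]\Big).$$

This is $o(t^{-1/2})$ by dominated convergence. □

### B.2. The location counts

**Lemma B.2.** *Under both (1) and (3), $d(t)$ is bounded.*

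*Proof.* For fixed $R$ and $\max_i|d_i|\le R\sqrt t$, we have

$$\mathbf P(U\in\Gamma_i)=f_{\Gamma_i}(d)+O(t^{-1/2}).\tag{14}$$

For the diffusion this follows from Lemma B.1. For the exact process, $U$ is $U(Y)$ plus independent Poisson variables with means $C_i$. Each coordinate section of $\Gamma_i$ is a half-line or empty. The Berry–Esseen theorem therefore lets us replace these variables by normal ones, one at a time, at cost $O(t^{-1/2})$. Changing the variances to $t/3$ and removing $U(Y)$ each cost $O(t^{-1/2})$ more.

Now let $d_i$ be the largest coordinate of $d$, let $d_l$ be the smallest, and put $r=d_i-d_l\ge d_i$. Since $\mathbf E|U-C|=O(\sqrt t)$, Markov's inequality provides an $R$ such that, for $t\ge1$ and $r\ge R\sqrt t$,

$$\mathbf P(U\in\Gamma_i)\le\mathbf P(U_i\le U_l)<1/3.$$

For $r\le R\sqrt t$ we use (14). Raising the middle coordinate of $d$ to $d_i$ can only increase $f_{\Gamma_i}$, so

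$$f_{\Gamma_i}(d)\le\mathbf P\big(Z_1<Z_2,\ Z_1<Z_3-r/\sqrt{t/3}\,\big)\le\tfrac13-\kappa\min(1,r/\sqrt t)$$

for a constant $\kappa>0$.

There are thus $K$ and $t_0$ such that $\dot d_i<0$ whenever $t\ge t_0$ and $d_i=\max d\ge K$. Hence $\max d$ is bounded above. Since the coordinates sum to zero, $d$ is bounded. □

### B.3. The mean report

Put $\bar\sigma(t)=\sum_j\sigma_j\mu_j(t)$. By (11), $\bar\sigma=3-2\sum_k\mathbf P(W_k>0)$.

**Lemma B.3.** *As $t\to\infty$, $\sqrt{\pi t}\,\bar\sigma(t)$ tends to $0$ in the diffusion limit and to $\rho_\delta$ in the exact process.*

*Proof.* For the diffusion, Lemmas B.1 and B.2 give

$$\mathbf P(W_k>0)=\Phi\big(y_k/\sqrt{2t}\,\big)+o(t^{-1/2}),$$

where the $y_k$ are bounded and sum to zero. The linear terms cancel on summing over $k$, which proves the first assertion.

For the exact process we use Esseen's lattice expansion [7, Section XVI.4]. Let $S_N$ be a sum of $N$ independent, identically distributed, integer-valued variables with span 1, mean 0, variance $\kappa_2$ and finite third moment $\kappa_3$. Then, uniformly over $x\in\mathbb Z+\frac12$ and with $y=x/\sqrt{\kappa_2N}$,

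$$\mathbf P(S_N\le x)=\Phi(y)+\frac{\kappa_3}{6\kappa_2^{3/2}\sqrt N}(1-y^2)\,\Phi'(y)+o(N^{-1/2}).$$

Take summands $2P_1-P_2-P_3$, with independent Poisson variables $P_i$ of mean $1/3$. Then $\kappa_2=\kappa_3=2$, so for each $x\in\mathbb Z+\frac12$,

$$\sqrt{4\pi N}\,\Big(\mathbf P(S_N>-x)-\frac12\Big)\to x-\frac16.\tag{15}$$

The left side is $O(1+|x|)$ uniformly in $N$.

Let $N=\lfloor3\min_iC_i\rfloor$, which is $t+O(1)$ by Lemma B.2. Split each of the three Poisson counts into a part with mean $N/3$ and an independent remainder with bounded mean. Then $W_k$ has the law of $S_N+\alpha_k$, where $\alpha_k$ is independent of $S_N$ and equals $W_k(Y)$ plus an integer coming from the remainders.

The $\alpha_k$ sum to zero, are uniformly integrable, and are almost surely not integers. The inequality $S_N+\alpha_k>0$ is therefore equivalent to $S_N>-(\lfloor\alpha_k\rfloor+\frac12)$. By (15),

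$$\sqrt{4\pi N}\,\Big(\sum_k\mathbf P(W_k>0)-\frac32\Big)=\mathbf E\sum_k\Big(\lfloor\alpha_k\rfloor+\frac13\Big)+o(1)=1-\mathbf E\sum_k\{W_k(Y)\}+o(1).$$

Almost surely, the three fractional parts sum to 2 if the first two sum to more than 1, and to 1 otherwise. In the original units this says

$$\mathbf E\sum_k\{W_k(Y)/\delta\}=1+\rho_\delta.\tag{16}$$

The limit above is thus $-\rho_\delta$, and the second assertion follows. □

### B.4. Proof of Proposition 3.6

We have $V(c(t))=\int_0^t\bar\sigma(r)\,dr$. By Lemma B.3, $V(c(t))/\sqrt t$ tends to $0$ in the diffusion limit and to $2\rho_\delta/\sqrt\pi$ in the exact process.

Since $\sigma_j^2=1$ and $\sum_jc_j=t$, the variable $(V(X)-V(c))/\sqrt t$ is asymptotically standard normal. The initial weights and reflection terms do not contribute, as they are bounded in mean. This gives both limits of $\nu(t)=\mathbf P(V>0)$.

By Lemma B.2, $(U-\frac t3(1,1,1))/\sqrt{t/3}$ converges in law to $Z$. By the symmetries of $Z$, the share choosing each pair $(i,\sigma)$ tends to $1/6$. The asymptotic covariance of $U_i/\sqrt t$ and $V/\sqrt t$ is the limit of $t^{-1}\sum\sigma_jc_j$ over strategies with first component $i$, and is therefore zero.

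The normalized pair $(U,V)$ thus has a non-degenerate normal limit, which gives no mass to ties. Hence $\mu(t)$ converges to some $\mu^*$. It satisfies $U_i(\mu^*)=1/3$ and $V(\mu^*)=0$. Every strategy earns the same payoff against $\mu^*$, so it is a Nash equilibrium.

Finally, $\rho_\delta>0$ because $p_0$ has full support. Each $W_k(Y)$ has a density, so by the Riemann–Lebesgue lemma $\{W_k(Y)/\delta\}$ converges in law to the uniform distribution as $\delta\to0$. By (16), $\rho_\delta\to1/2$. □

## References

[1] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

[2] K. Binmore and L. Samuelson. Evolutionary drift and equilibrium selection. *Review of Economic Studies*, 66:363–393, 1999.

[3] G. W. Brown. Iterative solution of games by fictitious play. In T. C. Koopmans, editor, *Activity Analysis of Production and Allocation*, pages 374–376. Wiley, 1951.

[4] D. Canning. Average behavior in learning models. *Journal of Economic Theory*, 57:442–472, 1992.

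[5] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

[6] C. R. Doering, K. V. Sargsyan, and L. M. Sander. Extinction times for birth-death processes: exact results, continuum asymptotics, and the failure of the Fokker–Planck approximation. *Multiscale Modeling and Simulation*, 3:283–299, 2005.

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

[8] D. Fudenberg and K. He. Off-path experimentation and equilibrium selection. arXiv:2612.39646, 2026.

[9] D. Fudenberg and D. M. Kreps. Learning mixed equilibria. *Games and Economic Behavior*, 5:320–367, 1993.

[10] D. Fudenberg and S. Takahashi. Heterogeneous beliefs and local information in stochastic fictitious play. *Games and Economic Behavior*, 71:100–120, 2011.

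[11] P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. In *Proceedings of the 2004 Winter Simulation Conference*, pages 577–585, 2004.

[12] E. Hopkins. Learning, matching, and aggregation. *Games and Economic Behavior*, 26:79–110, 1999.

[13] S. Hu, H. Soh, and G. Piliouras. Heterogeneous beliefs and multi-population learning in network games. arXiv:2301.04929, 2023.

[14] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

[15] R. F. Pawula. Approximation of the linear Boltzmann equation by the Fokker–Planck equation. *Physical Review*, 162:186–188, 1967.

[16] M. Perepelitsa. Learning by fictitious play in large populations. arXiv:1901.02907, 2019.

[17] M. Ramsza and R. M. Seymour. Fictitious play in an evolutionary environment. *Games and Economic Behavior*, 68:303–324, 2010. Section numbers refer to the working paper version.

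[18] J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 54:296–301, 1951.

[19] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
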